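\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb, amsthm, amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{Boundary crossing random walks with unknown step density:
completeness and minimum variance unbiased estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random walk in $\R^d$ with an unknown step density is inspected at fixed
times and stopped when it is found in a prescribed set. The horizon is bounded,
or else the design obeys a growth condition met by the usual open-ended tests.
We prove that the unordered sample of steps is complete whenever every stopping
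set contains arbitrarily large balls. No convexity is needed, and minimum
variance unbiased estimators follow. For semialgebraic stopping sets and groups
of more than $d$ steps the condition is also necessary: when it fails, the mean
has no minimum variance unbiased estimator. If instead the steps are known to
lie in a ball, an open continuation set gives complete two-stage designs for
all stage sizes exactly when it is convex up to a null set. Consequences for
group sequential trials are derived.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When a Random Walk (RW) is recorded only until it meets a boundary, the average
of its steps is in general a biased estimator of the drift. The bias can be
removed by conditioning the first step on a sufficient statistic
\citep{blackwell}. The harder question is whether that statistic is complete,
so that the resulting estimator is unique and has minimum variance. For
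Bernoulli steps it was settled by \cite{gms}, \cite{savage} and
\cite{lehmannstein}. Steps with finitely many values were studied by
\cite{kremers90} and \cite{koike}. In that setting \cite{br} proved uniqueness
among bounded estimators when the accessible region is closed and
\emph{simple}, which means that its section at each time is convex in the
lattice sense.

For continuous steps the best known result is negative. After a group
sequential test of a normal mean, the sample size and the sum are not complete
and there is no uniformly minimum variance unbiased estimator (UMVUE); see
\cite{liuhall}. The standard estimator of \cite{emerson} is optimal only in a
restricted class (see \cite{robertson} for its use in trials). For a sample of
fixed size, on the other hand, no parametric assumption is needed: the order
statistic is complete \citep{halmos,fraser}, and this is why U-statistics are
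optimal. The closest sequential results we know of concern fixed cost and
sum-quota sampling, where positive quantities are accumulated up to a constant
level \citep{pathak,kremers86}.

Here we study when the theorem of Halmos and Fraser survives optional stopping.
We treat RWs in $\R^d$ whose step density is unknown, under a bounded horizon
or a growth condition on the design. The stopped order statistic is complete as
soon as each stopping set contains arbitrarily large balls. Holes, gaps and lack
of convexity in the continuation sets do no harm. For semialgebraic stopping
sets this condition is also necessary, even for the existence of a UMVUE of the
mean, provided that the groups have more than $d$ steps or that one fixed set
is monitored at every step up to a horizon of at least $d+2$. Thus a bounded
group sequential test with an upper or a lower boundary at every look has a
UMVUE once normality is dropped, while a two-sided test that stops early only
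to accept (with groups of two or more) has none.

The proof rests on a criterion valid on any sample space. The same criterion
shows that convexity, the condition of \cite{br}, becomes necessary for
two-stage designs of unrestricted size when the steps are confined to a ball.
We end with clinical trials, where we show that for normal data and large
groups the distribution-free UMVUE is asymptotically as precise as the
estimator of Emerson and Fleming.

\section{Unbiased nonparametric sequential estimation}\label{theory}

Let $X_1,X_2,\dots$ be independent observations in a $\sigma$-finite measure
space $(E,\mu)$, with common law $F\ll\mu$. They are inspected at fixed times
$n_1<n_2<\cdots$, the \emph{looks}. The observations collected since the
previous look form a \emph{group}. At look $n$ the decision to stop is a
measurable symmetric function of $X_1,\dots,X_n$, and $N$ is the look at which
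sampling stops. The design is \emph{bounded} if it has a last look, where it
always stops. A \emph{subsample} of a tuple is obtained by selecting some of its
positions, and ``a.e.'' refers to the powers of $\mu$.

Fix sets $E_1\subset E_2\subset\cdots$ of finite positive measure with union
$E$ (balls about the origin if $E=\R^d$). Let $\cP$ consist of the laws whose
density is bounded and vanishes outside some $E_j$. For a bounded design, the
\emph{model} $\cF$ is any family of laws $F\ll\mu$ that contains $\cP$.

For $y\in E^n$ let $k(y)$ be the number of the $n!$ orderings of $y$ along
which $N=n$, and $r(y)$ the number along which $N>n$. The symmetric sets
\[
B_n=\{y\in E^n:k(y)>0\},\qquad R_n=\{y\in E^n:r(y)>0\}
\]
are disjoint. For finite $E$ they are the boundary points and the accessible
points of order $n$. Let $Y$ be the sample $(X_1,\dots,X_N)$ with its order
forgotten. Given $Y=y$, the $k(y)$ admissible orderings are equally likely, so
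$Y$ is sufficient. Conditioning on it gives the following.

\begin{theorem}[\cite{blackwell}]
Suppose that $N<\infty$ almost surely, and let $h$ be an integrable function of
$q\le n_1$ observations. Then
\begin{equation}\label{est}
\hat h(y)=\frac1{k(y)}\sum_{\pi\ \mathrm{admissible}}
h(y_{\pi(1)},\dots,y_{\pi(q)})
\end{equation}
is an unbiased estimator of $\int h\,dF^q$.
\end{theorem}

For finite $E$ and $h$ the indicator of a category, \eqref{est} is the
path-counting estimator of \cite{koike}. A function $\Delta$ of $Y$ is
\emph{null} if it is integrable with mean zero under every $F\in\cF$. The
statistic $Y$ is \emph{(boundedly) complete} if every (bounded) null function
vanishes a.e.\ on each $B_n$. A UMVUE is an unbiased estimator, with finite
variance throughout $\cF$, whose variance is minimal among such estimators at
every $F\in\cF$.

In a \emph{RW design} we have $E=\R^d$ with Lebesgue measure, and $N$ is the
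first look $n$ at which $S_n=X_1+\dots+X_n$ belongs to a given Borel set $D_n$.
To exclude idle or unreachable looks, we assume that $D_n$ has positive volume
and that so has its complement, unless $n$ is the last look and $D_n=\R^d$.
Infinitely many looks are allowed under the following growth condition.
\begin{itemize}
\item[(G)] The ratios $n_{s+1}/n_s$ are bounded, and $n\Gamma\subset D_n$ for
all large looks $n$, where $\Gamma=\{x\in\Gamma_0:|x|>K\}$ for some nonempty
open cone $\Gamma_0$ and some $K>0$.
\end{itemize}
By the law of large numbers, $N<\infty$ almost surely if the mean of $F$ lies
in $\Gamma$. Under (G) the model $\cF$ is any family of absolutely continuous
laws under which $N<\infty$ almost surely, and which contains the members of
$\cP$ with mean in $\Gamma$. These include laws whose density is positive on any
given ball. Hence, for events depending on finitely many steps, ``almost surely
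under every $F\in\cF$'' still means ``a.e.''

A subset of $\R^d$ is \emph{thick} if it contains balls of arbitrarily large
radius. It is \emph{semialgebraic} if it is a Boolean combination of finitely
many sets defined by polynomial inequalities.

\begin{theorem}\label{main}
Consider a RW design which is bounded or satisfies \textup{(G)}.
\begin{enumerate}
\item[(a)] If every $D_n$ is thick, then $Y$ is complete. In particular
\eqref{est} is the UMVUE of $\int h\,dF^q$ whenever $h$ is square integrable
throughout $\cF$.
\item[(b)] Suppose that the laws in $\cF$ have finite variance, that the $D_n$
are semialgebraic, and that either
\begin{enumerate}
\item[(I)] every group has more than $d$ steps, or
\item[(II)] the looks are $1,2,\dots,n^*$, with $n^*\ge d+2$ and
$D_1=\dots=D_{n^*-1}$.
\end{enumerate}
Then the following are equivalent: every $D_n$ is thick; $Y$ is complete; $Y$
is boundedly complete; some coordinate of the mean of $F$ has a UMVUE.
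\end{enumerate}
\end{theorem}

The mechanism behind this result does not depend on the linear structure of
$\R^d$. Let $m$ be a look. Call $x\in E^m$ \emph{$t$-extendable} if
\[
\mu^t\{z\in E^t:\text{no subsample of $(x,z)$ of size $m$ lies in }R_m\}>0,
\]
and \emph{free} if it is $t$-extendable for every $t\ge1$. A free sample can be
enlarged indefinitely in such a way that no reordering of the enlarged sample
gets past look $m$.

\begin{theorem}\label{criterion}
Consider a bounded design on any $(E,\mu)$.
\begin{enumerate}
\item[(i)] If at every look $m$ almost every $x\in B_m$ is free, then $Y$ is
complete.
\item[(ii)] Suppose that the group following look $m$ has at least $t$
observations. If the points of $B_m$ that are not $t$-extendable have positive
measure, then $Y$ is not boundedly complete.
\end{enumerate}
In particular, a two-stage design with a given rule at its first look $m$ is
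complete for every size of the second group if and only if almost every
$x\in B_m$ is free.
\end{theorem}

The proofs use three lemmas, whose own proofs close the section. Given a null
function $\Delta$ and $y\in E^n$, run the design along an ordering of $y$.
Record the value of $\Delta$ at the stopped sample if $N\le n$, and record $0$
otherwise. Let $G_n(y)$ be the average of these values over the $n!$ orderings.
Then $G_n$ is symmetric and
\begin{equation}\label{G}
\int G_n\,dF^n=\E_F[\Delta;\,N\le n].
\end{equation}
In the first two lemmas $\Delta$ is null, and the design is bounded or is a RW
design satisfying (G).

\begin{lemma}\label{truncation}
We have $G_n=0$ a.e.\ outside $R_n$ if $n$ is the last look of a bounded
design, or a sufficiently large look under \textup{(G)}.
\end{lemma}

\begin{lemma}\label{free}
At every look $m$ we have $G_m(x)=0$ for almost every free $x\in E^m$.
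\end{lemma}

\begin{lemma}\label{poly}
Let $P$ be a nonzero polynomial on a Euclidean space and let $\rho>0$. Every
ball of sufficiently large radius contains a point at distance more than $\rho$
from the zero set of $P$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{criterion}]
(i) Let $\Delta$ be null, and assume that it vanishes a.e.\ on $B_j$ for $j<m$.
Then $G_m=\Delta\,k/m!$ a.e.\ on $B_m$, and Lemma \ref{free} gives $\Delta=0$
a.e.\ on $B_m$. The claim follows by induction.

(ii) Let $A$ be the set of points of $B_m$ that are not $t$-extendable, and let
$g$ be a bounded symmetric function vanishing outside $A$. Put
$W=(X_1,\dots,X_{m+t})$. Let $\alpha(W)$ and $\beta(W)$ be the averages of
$g(X_1,\dots,X_m)\one\{N=m\}$ and of $\one\{N>m\}$ over the orderings of $W$.
By the definition of $A$, almost every $W$ with a subsample in $A$ also has a
subsample in $R_m$. For such $W$ we have $\beta(W)>0$, and a positive value of
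$\beta$ is at least $1/(m+t)!$. Therefore
\begin{equation}\label{swap}
\Delta_g=g(X_1,\dots,X_m)\one\{N=m\}-\frac{\alpha(W)}{\beta(W)}\one\{N>m\}
\end{equation}
is bounded. It depends only on the observed data, since $N>m$ implies
$N\ge m+t$. By exchangeability both terms have mean $\E_F\,\alpha(W)$, so
$\E_F\Delta_g=0$. With $g=\one_A$, the conditional expectation of $\Delta_g$
given $Y$ is a bounded null function equal to $1$ on $A$. This construction does
not use the boundedness of the design.

The last assertion follows because every sample is free at the last look.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We claim that if $D_m$ is thick, every $x\in E^m$ with sum in $D_m$ is free. The
construction is the familiar one which places a set of finite sums inside a
thick set \citep[cf.][]{furstenberg}. Choose $z_1,\dots,z_t$ in turn, taking for
$z_j$ the centre of a ball contained in $D_m$ whose radius exceeds
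\[
m+\sum_{i\le m}|x_i|+\sum_{i<j}|z_i|.
\]
A subsample of $(x,z)$ of size $m$, other than $x$, contains some $z_j$. If $j$
is the largest such index, the sum of the subsample lies in the $j$-th ball.
This remains true when each $z_i$ is moved by less than $1$. All these
subsamples, and $x$ itself, have their sum in $D_m$ and so lie outside $R_m$.
This proves the claim. The induction in the proof of Theorem
\ref{criterion}(i), which uses only Lemma \ref{free}, now gives completeness.
The UMVUE property follows by the Lehmann--Scheff\'e argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
By part (a), thickness implies the other three properties. Assume that some
stopping set is not thick. We show that $Y$ is not boundedly complete and that
no coordinate of the mean has a UMVUE.

Let $m_0$ be the look preceding the first one whose stopping set is not thick,
with $m_0=0$ if there is none. In case (I) let $m$ be the look following $m_0$.
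In case (II) we have $m_0=0$, and we put $m=d+1$. In both cases
$\ell=m-m_0>d$. Let $n$ be the first look after $m$ with $D_n$ thick. It exists
because the design is bounded or satisfies (G).

The boundaries of the sets $D_j$ with $j<n$ lie in the zero set $V$ of one
nonzero polynomial $P$. In particular these sets and their complements have
interior points. For $m_0<j<n$ the set $D_j$ is not thick, so there is a
$\rho>0$ such that every point of these sets is within $\rho$ of $V$.

\medskip\noindent\emph{Step 1: samples that are not extendable.}
Choose $x_1,\dots,x_{m_0}$ so that at each look $j\le m_0$ their partial sum is
interior to the complement of $D_j$. Choose $s$ interior to $D_m$, and put
\begin{align*}
\Lambda&=\{u\in(\R^d)^\ell: x_1+\dots+x_{m_0}+u_1+\dots+u_\ell=s\},\\
V^*&=\{(c-v_1,\dots,c-v_\ell):c\in\R^d,\ v_i\in V\}.
\end{align*}
The set $V^*$ is invariant under translation by the vectors $(c,\dots,c)$,
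which are the directions orthogonal to $\Lambda$. Hence $V^*\cap\Lambda$ is the
orthogonal projection of $(-V)^\ell$ onto $\Lambda$, and a point of $\Lambda$
has the same distance from $V^*$ as from $V^*\cap\Lambda$. This projection is
semialgebraic, of dimension at most
\[
\ell(d-1)<\ell d-d=\dim\Lambda .
\]
It therefore lies in the zero set of a nonzero polynomial on $\Lambda$
\citep[Section 2.8]{bcr}.

For each nonempty proper $J\subset\{1,\dots,\ell\}$, the polynomial
$P(\sum_{i\in J}u_i)$ is also nonzero on $\Lambda$. If $\sum_{i\in J}u_i$ is
within $\rho$ of $V$, then $u$ is within $2\rho$ of the zero set of this
polynomial, as one sees by moving an entry in $J$ and an entry outside $J$ by
opposite vectors. Apply Lemma \ref{poly} to the product of all these
polynomials. We obtain $u\in\Lambda$ at distance more than $\rho\sqrt\ell$ from
$V^*$, whose nonempty proper subsamples have sums at distance more than $\rho$
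from $V$.

There is an open box $U=U_1\times\dots\times U_m$ about
$(x_1,\dots,x_{m_0},u)$ on which these strict inequalities persist, the looks
up to $m_0$ are passed, and the total lies in $D_m$. Every $x\in U$, in its given
order, stops exactly at $m$.

Let $x\in U$ and $z\in\R^d$, and put $c=x_1+\dots+x_m+z$. If $c-x_i$ belonged to
$D_m$ for all $i>m_0$, the last $\ell$ entries of $x$ would be within
$\rho\sqrt\ell$ of $V^*$. So $c-x_i\notin D_m$ for some $i>m_0$. Deleting this
$x_i$ and appending $z$ gives a sequence that passes all looks up to $m$. Thus
$U$ is contained in the set $A$ of points of $B_m$ that are not $1$-extendable.
By \eqref{swap} with $t=1$, $Y$ is not boundedly complete.

\medskip\noindent\emph{Step 2: a UMVUE is unchanged by further sampling.}
Suppose that $T$ is a UMVUE of $\int h\,dF$, where $h$ is a coordinate function.
By sufficiency we may take $T$ to be a function of $Y$, and we set $T=0$ outside
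the sets $B_j$. A UMVUE is orthogonal to every unbiased estimator of zero that
has finite variance throughout $\cF$. Hence $T\Delta_g$ has mean zero for every
$g$ allowed in \eqref{swap}. It has finite variance, since $\Delta_g$ is bounded.
As in \cite{bahadur}, we may apply orthogonality again and find that
$T^2\Delta_g$ has mean zero.

Let $\tilde N$ be the first look $j>m$ with $S_j\in D_j$, regardless of earlier
stopping. Put $\tilde T=T(X_1,\dots,X_{\tilde N})$, with $\tilde T=0$ if
$\tilde N=\infty$. Then $\tilde T=T$ on $\{N>m\}$, and $\tilde T$ is invariant
under permutations of $W=(X_1,\dots,X_{m+1})$. In particular
\[
\E[\tilde T^2;\,\beta(W)>0]\le (m+1)!\;\E[T^2;\,N>m]<\infty .
\]
Averaging over these permutations gives, for $j=1,2$,
\[
\E\Big[T^j\frac{\alpha(W)}{\beta(W)};\,N>m\Big]
=\E[\tilde T^j\alpha(W)]=\E[\tilde T^jg;\,N=m].
\]
Since $\E[T^j\Delta_g]=0$, we get $\E[(\tilde T^j-T^j)g;\,N=m]=0$. Let
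$g_M=\one_A\one\{|T|\le M\}$. Use this identity with $j=2$, $g=g_M$ and with
$j=1$, $g=Tg_M$. It follows that $\E[(\tilde T-T)^2g_M;\,N=m]=0$ for every $M$.
Therefore
\begin{equation}\label{frozen}
\tilde T=T(X_1,\dots,X_m)\quad\text{almost surely on }\{(X_1,\dots,X_m)\in U\}.
\end{equation}

Take $F\in\cF$ with positive density on all the $U_i$. Exchanging $X_i$ with
$X_{m+1}$ preserves the law of the sequence, the value of $\tilde T$, and the
event $\{(X_1,\dots,X_m)\in U,\ X_{m+1}\in U_i\}$. By \eqref{frozen}, $T$ is
a.e.\ unchanged on $U$ when its $i$-th argument is replaced by another point of
$U_i$. This holds for each $i$, so $T$ equals a constant $\tau$ a.e.\ on $U$.

\medskip\noindent\emph{Step 3: contradiction with unbiasedness.}
Fix $x\in U$. The set of $w\in(\R^d)^{n-m}$ for which the total of $(x,w)$ is
interior to $D_n$ is thick. Consider a subsample of $(x,w)$ containing an entry
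of $w$. The value of $P$ at its sum is a nonzero polynomial in $w$, and if that
sum is within $\rho$ of $V$, then $w$ is within $\rho$ of the zero set of this
polynomial. By Lemma \ref{poly} we can choose $w$ so that the total is interior
to $D_n$ and all such sums are farther than $\rho$ from $V$.

These conditions, together with $x\in U$, hold for all $y=(x,w)$ in an open ball
$O$. Passing to a smaller ball, we may assume that no nonempty subsample of a
point of $O$ has its sum in $V$. The set $\Pi$ of orderings of $y$ along which
$N>m_0$ is then the same for all $y\in O$, and it contains the identity. Along
an ordering in $\Pi$, the design stops either at $m$ with the sample $x$ or at
$n$ with the sample $y$. Along the identity we have $\tilde N=n$. So Step 2
gives $T(x)=T(y)=\tau$ for almost every $y\in O$.

The function $\Delta=T-\hat h$ is null. The induction of part (a) shows that it
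vanishes a.e.\ on $B_j$ for $j\le m_0$. Every $y\in O$ is free, because its sum
lies in the thick set $D_n$. By Lemma \ref{free}, for almost every $y\in O$,
\[
0=n!\,G_n(y)=|\Pi|\,\tau-\sum_{\pi\in\Pi}h(y_{\pi(1)}).
\]
To obtain the last sum, we grouped the orderings in $\Pi$ by their stopped
subsample and applied \eqref{est} within each group. That sum is a nonzero
linear function of $y$, so it cannot be a.e.\ constant on $O$. This
contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{truncation}]
We use the theorem of \cite{halmos} and \cite{fraser} in the following form. If
$G$ is symmetric and integrable on $E_j^n$, and $\int G\,dH^n=0$ for all laws
$H$ with bounded density on $E_j$, then $G=0$ a.e.\ on $E_j^n$. Indeed, by
polarization the integral of $G$ over every measurable rectangle vanishes. For a
bounded design, the lemma follows from this and \eqref{G}.

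Assume (G), and let $Q$ bound the ratios of consecutive looks. Let $n\ge2$ be a
look such that $j\Gamma\subset D_j$ for all looks $j\ge n$. Fix $\rho\ge1$ and a
unit vector $v\in\Gamma_0$. Choose $L>\rho+1$ so large that
\begin{equation}\label{cone}
\lambda Lv+e\in\Gamma\qquad\text{whenever }\lambda\ge1/n\text{ and }|e|\le\rho .
\end{equation}
Let $Z$ be the uniform law on the unit ball about $Lv$. Let $H$ be any law with
bounded density on $\{|x|\le\rho\}$. Their supports are disjoint. By
\eqref{cone}, the law $F_\varepsilon=(1-\varepsilon)Z+\varepsilon H$ has its
mean in $\Gamma$, and so belongs to $\cF$, for $0<\varepsilon\le1/2$. Write
$\E_\varepsilon$ for expectation under it.

Again by \eqref{cone}, the design cannot pass a look $j\ge n$ if at least $j/n$
of the first $j$ steps come from $Z$. Let $a$ and $b$ count the steps from $Z$
and from $H$ up to time $N$. On $\{N>n\}$ the first $n$ steps all come from $H$,
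so $b\ge n$. On the same event, if $j$ is the look preceding $N$, then
$b\ge j/2$ and $a\le Qj\le 2Qb$. A change of measure gives
\[
\varepsilon^{-n}\,\E_\varepsilon[\Delta;\,N>n]
=\E_{1/2}\big[\Delta\,(2-2\varepsilon)^a\,2^b\,\varepsilon^{b-n};\,N>n\big].
\]
For $\varepsilon\le2^{-(2Q+1)}$ the factor multiplying $\Delta$ is at most
$2^{(2Q+1)n}$. By dominated convergence, as $\varepsilon\to0$ the right side
tends to
\[
\E_{1/2}[\Delta\,2^{a+n};\,N>n,\ b=n]=\int\psi\,dH^n .
\]
Here $\psi(y)$ is $r(y)/n!$ times the mean of $\Delta$ when $y$ is continued
with steps from $Z$ until the design stops. The function $\psi$ is symmetric,
vanishes outside $R_n$ and does not depend on $H$. Taking $H$ uniform shows that
it is integrable on $\{|x|\le\rho\}^n$.

Since $\Delta$ is null, \eqref{G} gives
\[
-\E_\varepsilon[\Delta;\,N>n]
=\sum_{j=0}^n\binom nj\varepsilon^j(1-\varepsilon)^{n-j}\gamma_j,
\qquad \gamma_j=\int G_n\,dH^j\,dZ^{n-j}.
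\]
The left side is $-\varepsilon^n\int\psi\,dH^n+o(\varepsilon^n)$. Hence
$\gamma_0=\dots=\gamma_{n-1}=0$ and $\int(G_n+\psi)\,dH^n=0$. As $H$ is
arbitrary, $G_n=-\psi$ a.e.\ on $\{|x|\le\rho\}^n$. So $G_n$ vanishes a.e.\ on
the part of this set outside $R_n$, and we let $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{free}]
The linear algebra below is the full rank property of inclusion matrices
\citep{gottlieb,kantor}. Take a look $n\ge m$ to which Lemma \ref{truncation}
applies. Suppose that $w\in E^n$ has no subsample in $R_m$. Then $N\le m$ along
every ordering of $w$. So $w\notin R_n$, and $G_n(w)$ is the average of $G_m$
over the subsamples of $w$ of size $m$.

Consider the tuples $(x,z)\in E^m\times E^n$ with no subsample in $R_m$. For
almost all of them, this average vanishes for every subsample $w$ of size $n$.
Let $c_j$ be the average of $G_m$ over the subsamples of $(x,z)$ of size $m$
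that have exactly $j$ entries from $x$. Averaging over those $w$ that have
exactly $i$ entries from $x$, we get
\[
\sum_{j=0}^{i}\binom ij\binom{n-i}{m-j}c_j=0,\qquad i=0,\dots,m.
\]
This system is triangular, with positive diagonal entries $\binom{n-i}{m-i}$.
Hence $G_m(x)=c_m=0$. For a free $x$ the set of suitable $z$ has positive
measure, so Fubini's theorem gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poly}]
Otherwise there are balls with centres $c_j$ and radii $L_j\to\infty$, all of
whose points are within $\rho$ of a zero of $P$. Normalize the polynomials
$u\mapsto P(c_j+L_ju)$ so that their coefficient vectors have norm one. Their
degrees are bounded, so a subsequence converges to a nonzero polynomial. Each
point of the unit ball is within $\rho/L_j$ of a zero of the $j$-th polynomial.
The limit therefore vanishes on the unit ball, which is impossible.
\end{proof}

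\section{Examples}\label{examples}

\subsection{RWs leaving a domain}

Let a real RW be watched at every step and stopped at the latest when
$S_n\ge b_n$, where $b_n\le Kn$. Any further stopping points may be added, such
as a lower boundary, an inner wedge or an arbitrary Borel set. Condition (G)
holds (unless the design is bounded) and every $D_n$ is thick, so $Y$ is
complete. This covers passage over a constant threshold, the parallel lines of
Wald's test, and square root or iterated logarithm boundaries.

Let $k_i^*(y)$ count the admissible orderings that begin with $y_i$. The UMVUEs
of the distribution function and, for laws of finite variance, of the mean are
\[
\hat F(x)=\sum_{i=1}^N\frac{k_i^*(y)}{k(y)}\one\{y_i\le x\},
\qquad
\hat\theta=\sum_{i=1}^N\frac{k_i^*(y)}{k(y)}\,y_i .
\]
In $\R^d$, completeness holds in the same way at the exit time from any Borel
set whose complement contains a translate of a nonempty open cone. Half-spaces
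and all bounded domains are included, whatever their holes.

\subsection{RWs stopped in a bounded target}

Let $d=1$, with looks $2$ and $3$ and $D_2=[-1,1]$. If $|x_1+x_2|\le1$ and
$|x_1-x_2|>2$, then $x_1+z$ and $x_2+z$ never both lie in $D_2$. Such samples
are not $1$-extendable, and by Theorem \ref{main}(b) the mean has no UMVUE.
Adding a half-line $[M,\infty)$ to $D_2$ restores completeness, however large
$M$ is.

With looks $1$ and $2$ and $D_1=[-1,1]$, every point of $B_1$ is free, since the
$z_i$ can be taken in $D_1$. This design is complete. So the restriction on
sample sizes in Theorem \ref{main}(b) cannot simply be omitted.

\subsection{RWs with bounded steps}

The proof of Theorem \ref{main}(a) uses very large steps. When the model
excludes them, convexity supplies free samples instead.

\begin{proposition}\label{convex}
Let $E$ be a separable metric space with a Borel measure $\mu$, and let
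$\phi:E\to\R^p$ be continuous. Consider a bounded design that continues at look
$m$ if and only if $\sum_{i\le m}\phi(X_i)\in C_m$. Suppose that at each look,
for almost every $x\in B_m$, the sum $\sum_i\phi(x_i)$ lies outside the closed
convex hull of $C_m$. Then $Y$ is complete.
\end{proposition}

\begin{proof}
If $C_m$ is empty, every sample is free. Otherwise take such an $x$, with
entries in the support of $\mu$. There are a linear form $\lambda$ and a
$\delta>0$ with $\sum_i\lambda(\phi(x_i))>\sup_{C_m}\lambda+m\delta$. The open
set
\[
\{z\in E:\lambda(\phi(z))>\max_i\lambda(\phi(x_i))-\delta\}
\]
has positive measure. Replacing any entries of $x$ by points of this set keeps
the sum outside $C_m$. So $x$ is free, and Theorem \ref{criterion}(i) applies.
\end{proof}

For finite $E$ and $\phi$ the vector of category indicators, this covers the
bounded simple regions of \cite{br}, from whom the use of a separating
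hyperplane is taken. For steps in a ball there is a converse.

\begin{theorem}\label{ball}
Let $E$ be the closed unit ball of $\R^d$ with Lebesgue measure, and let
$C\subset\R^d$ be open and nonempty. Consider the two-stage designs that take
$m$ steps, and then $t$ more if and only if $S_m\in C$. They are complete for
all $m,t\ge1$ if and only if $\conv(C)\setminus C$ has volume zero.
\end{theorem}

\begin{proof}
The boundary of a convex set has volume zero, so sufficiency follows from
Proposition \ref{convex}.

Suppose that $\conv(C)\setminus C$ has positive volume, and let $s_0$ be one of
its density points that belongs to it. Let $z\in E$. Since $\conv(C)$ is open,
if $|z|=1$ there is a $c\in C$ with $(c-s_0)\cdot z>0$. If $|z|<1$, take any
$c\in C$. In both cases $\xi=z-(c-s_0)/J$ is interior to $E$ for some large
integer $J$, and $s_0+J(z-\xi)=c$. As $C$ is open, there is a $\delta>0$ such
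that
\[
s+\sum_{i=1}^J(z_i-\xi_i)\in C
\quad\text{whenever } |s-s_0|,\ |z_i-z|,\ |\xi_i-\xi|<\delta .
\]
Finitely many of the open balls of radius $\delta$ about the points $z$ cover
$E$. Denote their data by $z^l,\xi^l,J_l,\delta_l$.

Form a sample $x^0$ with $J_l$ copies of $\xi^l$ for each $l$, and enough
further interior points of $E$ to make the total $s_0$. Let $m$ be its size and
put $t=\sum_lJ_l$. The samples $x$ close to $x^0$ whose sum is outside $C$ form
a subset of $B_m$ of positive measure. Among any $t$ points of $E$, at least
$J_l$ lie in the $l$-th ball for some $l$. Substituting them for the $J_l$
entries of $x$ near $\xi^l$ gives a sum in $C$. So $x$ is not $t$-extendable,
and Theorem \ref{criterion}(ii) applies.
\end{proof}

\section{Sequential nonparametric estimation and clinical trials}

Consider a bounded group sequential trial that monitors the cumulative sum of a
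continuous outcome. If each look has an efficacy or futility boundary beyond
which the trial stops, the stopping sets contain half-lines and Theorem
\ref{main}(a) applies. Secondary endpoints are covered as well, because
$D\times\R^{d-1}$ is thick when $D$ is. So \eqref{est} gives the UMVUEs of their
means and distribution functions, and of variances and covariances if
$n_1\ge2$, whenever the kernel is square integrable. If instead some look stops
only when the sum lies in a bounded interval, the other stopping sets are finite
unions of intervals, and all groups have at least two patients, then the mean
has no UMVUE.

Other monitoring statistics are handled by Theorem \ref{criterion}. A bounded
repeated two-sided $t$-test, with $n_1\ge2$, continues at look $n$ when
\[
(n-1+c_n^2)\Big(\sum_{i\le n}X_i\Big)^2<n\,c_n^2\sum_{i\le n}X_i^2 .
\]
This is a convex condition on the sum of $\phi(X_i)=(X_i,X_i^2)$, so Proposition
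\ref{convex} gives completeness. The trinomial design of \cite{zee}, discussed
by \cite{br}, need not have convex continuation regions. However, a promising
sample stays promising when patients are replaced by responders, and an
ineffective one stays ineffective when patients are replaced by early
progressions. All its stopping samples are therefore free, and it is complete.

The argument also extends to controlled trials.

\begin{proposition}
Consider a bounded trial with two independent arms of real outcomes. Their laws
range independently over families of absolutely continuous laws containing
$\cP$. The positive numbers of patients per arm at each look are fixed in
advance. Suppose that at each look the trial stops when the difference of the
sample means lies in a given thick Borel subset of $\R$. Then the pair of
unordered stopped samples is complete.
\end{proposition}

\begin{proof}
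Define the averages $G$ by permuting within each arm. At the last look, with
arm sizes $n,n'$, polarization in each arm gives $G=0$ a.e. Let $(x,x')$ be a
stopping sample with sizes $m,m'$. Add $n$ observations to the first arm and
$n'$ to the second, one at a time. Take each of them close to $m$ times (first
arm) or $-m'$ times (second arm) the centre of an interval of the stopping set
that is long enough in terms of the previous choices. As in Theorem
\ref{main}(a), all pairs of subsamples of sizes $m,m'$ then have their
difference of means in the stopping set. Apply the triangular system in the
proof of Lemma \ref{free} to the first arm and then to the second. This gives
$G(x,x')=0$ a.e., and induction over the looks finishes the proof.
\end{proof}

It remains to see what distribution-free unbiasedness costs when the data are
in fact normal. Let $\hat\theta_{EF}=\E[X_1\mid N,S_N]$, computed for normal
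steps of unit variance, be the estimator of \cite{emerson}.

\begin{proposition}
Consider a bounded RW design with $d=1$ and thick stopping sets, and let $\cF$
consist of all absolutely continuous laws of finite variance.
\begin{enumerate}
\item[(i)] If $T$ is unbiased for the mean throughout $\cF$, then under normal
laws of unit variance $\E[T\mid N,S_N]=\hat\theta_{EF}$ and
$\Var T\ge\Var\hat\theta\ge\Var\hat\theta_{EF}$.
\item[(ii)] Fix positive integers $t_1<\dots<t_p$, thick sets $D^{(s)}$ and
$\delta\in\R$. Let the looks be $\nu t_s$, the stopping sets
$\sqrt\nu\,D^{(s)}$, and the steps normal with mean $\delta/\sqrt\nu$ and
variance $1$. Then $\Var\hat\theta/\Var\hat\theta_{EF}\to1$ as the integer
$\nu\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Completeness gives $\E[T\mid Y]=\hat\theta$, and conditioning on $(N,S_N)$
proves (i).

For (ii), put $\xi_j=S_{\nu t_j}/\sqrt\nu$. The joint law of these variables
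does not depend on $\nu$. The two estimators agree when $N=\nu t_1$, so fix
$s\ge2$. Let $\mathcal{O}$ be the order statistic of the first $\nu t_s$ steps,
and let $I=\one\{\xi_j\notin D^{(j)}\text{ for all }j<s\}$. On
$\{N=\nu t_s\}$,
\begin{equation}\label{ratios}
\sqrt\nu\,\hat\theta=\frac{\E[\xi_1I\mid\mathcal{O}]}{t_1\E[I\mid\mathcal{O}]},
\qquad
\sqrt\nu\,\hat\theta_{EF}=\frac{\E[\xi_1I\mid\xi_s]}{t_1\E[I\mid\xi_s]}.
\end{equation}

We use the device of \cite{hoeffding}. Let $\xi=(\xi_1,\dots,\xi_s)$, and let
$\xi'$ be computed from the same steps after an independent uniform
permutation. For $\varphi=I$ or $\varphi=\xi_1I$ we have
\[
\E\big[\E[\varphi\mid\mathcal{O}]^2\big]=\E[\varphi(\xi)\varphi(\xi')].
\]
Given the permutation, the bridges $\eta_j=\xi_j-t_j\xi_s/t_s$ and
$\eta'_l=\xi'_l-t_l\xi_s/t_s$, for $j,l<s$, are jointly Gaussian and
independent of $\xi_s$. The covariance of $\eta_j$ and $\eta_l'$ is
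$M_{jl}/\nu-t_jt_l/t_s$, where $M_{jl}$ counts the steps common to $\xi_j$ and
$\xi_l'$. This count is hypergeometric, with mean $\nu t_jt_l/t_s$ and variance
$O(\nu)$, so the covariances tend to zero in probability.

Each bridge has a fixed nonsingular covariance matrix. Hence the law of
$(\eta,\eta',\xi_s)$ converges in total variation to the product of its three
marginals. Since $\varphi$ has a finite fourth moment,
$\E[\varphi(\xi)\varphi(\xi')]\to\E\big[\E[\varphi\mid\xi_s]^2\big]$. As $\xi_s$
is a function of $\mathcal{O}$, it follows that
$\E[\varphi\mid\mathcal{O}]-\E[\varphi\mid\xi_s]\to0$ in $L^2$.

We have $\E[I\mid\xi_s]>0$, so \eqref{ratios} shows that
$\sqrt\nu(\hat\theta-\hat\theta_{EF})\to0$ in probability. Both
$\sqrt\nu\,\hat\theta$ and $\sqrt\nu\,\hat\theta_{EF}$ are conditional
expectations of $\xi_1/t_1$, so their fourth moments are bounded and the
convergence holds in $L^2$. Finally
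$\Var\hat\theta-\Var\hat\theta_{EF}=\E(\hat\theta-\hat\theta_{EF})^2$, while
$\nu\Var\hat\theta_{EF}$ is a positive constant.
\end{proof}

By part (i), an estimator which is unbiased for normal data and has smaller
variance than $\hat\theta_{EF}$ at some normal law of unit variance cannot be
unbiased for all densities. This supports the usual estimator without the
requirement of truncation adaptability introduced by \cite{liuhall}.

\section{Conclusion}

For a RW with unrestricted step density, completeness is governed by the
stopping sets far from the origin. Under a bounded horizon or condition (G),
thickness of these sets is sufficient. For semialgebraic sets, in cases (I) and
(II) of Theorem \ref{main}, it is also necessary and is equivalent to the
existence of a UMVUE of the mean. Convexity takes over this role for two-stage
designs of unrestricted size with steps in a ball.

We have not characterized completeness for arbitrary Borel stopping sets at
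given group sizes, nor for time-varying sets with groups of at most $d$ steps.
For bounded designs of these kinds, Theorem \ref{criterion} gives one sufficient
and one necessary condition. Also, minimum variance among unbiased estimators
does not imply minimum mean square error. When exact path counts are too costly,
\eqref{est} can be approximated by averaging over a fixed number of uniformly
drawn admissible orderings, which preserves unbiasedness.

\end{document}
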